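# Optimal One-Pass Rates for Strongly Convex Optimization under Dependent Sampling Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order methods that make one pass, with one query per sample, over a dependent sequence of $L$-smooth, $\mu$-strongly convex losses. The only noise assumption is that sums of $k$ consecutive gradients at the solution have root mean square at most $\omega(k)$, where $\omega$ is concave. For every such $\omega$, we determine up to universal constants the noise term of the dimension-free minimax error, measured in distance to the solution. When $\omega(k)=\sigma\sqrt k$, its square is $\sigma^2\log^2\kappa/(\mu^2T)$ after $T$ samples, where $\kappa=L/\mu$. A nested Lookahead method attains this rate, and no randomized one-pass method improves on it. Plain SGD, with its best deterministic stepsizes in $[0,1/L]$ and any averaging, pays exactly $\sqrt\kappa$ in place of $\log^2\kappa$. For Markov chains with known mixing time $\tau$ and bounded gradients at the solution, a method with one anchor removes the factor entirely, so that $\kappa$ and $\tau$ enter the optimal complexity additively.

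## 1 Introduction

Let $(v_t)$ be a Markov chain with stationary law $\pi$, and let $x^\star$ minimize $f=\mathbb E_{v\sim\pi}f_v$. Writing $f_t$ for $f_{v_t}$, Markov chain SGD (MC-SGD) is the recursion
$$x_{t+1}=x_t-\gamma_t\nabla f_t(x_t).\tag{1}$$
Suppose that every $f_v$ is $L$-smooth and $\mu$-strongly convex, that $\|\nabla f_v(x^\star)\|\le\sigma_\star$, and that the chain has mixing time $\tau$. Even (2023, Corollary 1) proved that a suitable constant stepsize gives
$$\mathbb E\|x_T-x^\star\|^2\le 2e^{-T/\kappa}\|x_0-x^\star\|^2+\tilde O\Big(\kappa\cdot\frac{\tau\sigma_\star^2}{\mu^2T}\Big).\tag{2}$$

The first term does not involve $\tau$. Moreover, the proof uses the chain only through the partial sums of $\nabla f_t(x^\star)$, so it applies to any ordering of the data. The price is the factor $\kappa$ in the second term, which neither i.i.d. SGD nor the empirical risk minimizer (ERM) pays.

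This paper determines how much of that factor comes from the analysis, how much from SGD, and how much from seeing each sample only once.

### 1.1 Stochastic gradients along a Markov chain

Duchi et al. (2012) and Nagaraj et al. (2020) showed that a factor $\tau$ is needed in the statistical term. Keeping one sample per mixing time reduces the problem to the i.i.d. case, up to logarithms, but multiplies the optimization term by $\tau$ as well.

Dorfman and Levy (2022) adapt to an unknown $\tau$ under bounded gradients. Beznosikov et al. (2023) obtain acceleration under a noise condition imposed at every point. Kar et al. (2026) and Sarkar et al. (2026) prove high-probability bounds under a Polyak–Łojasiewicz condition, and Nakul et al. (2026) replay samples from a buffer. These works rely on mixing assumptions, which our main theorem does not need.

### 1.2 General orderings and anchored methods

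Partial sums of gradients also drive the analyses of shuffling by Mishchenko et al. (2020) and of example selection by Lu et al. (2022). Kim et al. (2025) used rotating quadratics to show that incremental gradient descent is slow on ill-conditioned sums. Our lower bounds for SGD use a related mechanism.

The update rules we analyze are known. One is Lookahead (Zhang et al., 2019), in the nested form of Chavdarova et al. (2021) and Pushkin and Barba (2021). The other is elastic averaging (Zhang et al., 2015) with a single worker. Our contribution is their tuning for dependent data, their analysis, and the matching lower bounds.

## 2 Preliminaries on dependent sampling

Let $(f_t)_{t\ge0}$ be a random sequence of functions on $\mathbb R^d$, and let $x^\star$ be a deterministic point with $\|x_0-x^\star\|\le R$. Put $g_t=\nabla f_t(x^\star)$, and $g_I=\sum_{t\in I}g_t$ for an interval $I$. Throughout, $\kappa=L/\mu\ge2$, and $c,C$ are positive universal constants.

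**Assumption 1.** Every $f_t$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Noise at the optimum).** For every interval $I$, $\ \mathbb E\|g_I\|^2\le\omega(|I|)^2$.

Here $\omega$ is a *modulus*: a nonzero, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. Concavity costs at most a factor 2, because the smallest nondecreasing bound is subadditive. Typical cases are the following.

- If $(g_t)$ is stationary and $\sigma^2=\sum_{i\in\mathbb Z}|\mathbb E\langle g_0,g_i\rangle|$ is finite, then $\omega(k)=\sigma\sqrt k$ is valid, however slowly the process mixes.
- Long-range dependent noise has $\omega(k)=\sigma k^H$ with $H>1/2$.
- Cyclic passes over $n$ functions have $\omega(k)=\sigma_\star\min(k,n)$.

Let $\mathcal D(\omega)$ be the class of instances satisfying Assumptions 1 and 2.

Let $\mathcal M(\tau,\sigma_\star)$ be the class of Markov instances from the introduction. The state space and the initial state are arbitrary, and the kernel satisfies $\sup_v d_{\rm TV}(P^\tau(v,\cdot),\pi)\le1/4$. These instances satisfy Assumption 2 with $\omega(k)=\sigma_\star\min(k,2\sqrt{\tau k})$, by Lemma 1.

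**Definition 1.** A *one-pass method* chooses a point $x_t$ at each time $t<T$, observes $f_t(x_t)$ and $\nabla f_t(x_t)$, and finally outputs $\hat x$. Its choices may depend arbitrarily on past observations, internal randomness and the parameters of the class. The minimax risk of a class $\mathcal C$ is
$$\mathcal R_T(\mathcal C)=\sup_d\ \inf_{\text{methods}}\ \sup_{\text{instances of }\mathcal C\text{ in }\mathbb R^d}\mathbb E\|\hat x-x^\star\|^2 .$$

Three quantities describe our results:
$$\mathcal E_{\rm erm}(T)=\frac{\omega(T)}{\mu T},\qquad \mathcal E_{\rm opt}(T)=\frac1{\mu T}\sum_{j=0}^{\lfloor\log_2\kappa\rfloor}2^{j/2}\,\omega\Big(\frac T{2^j}\Big),\qquad \mathcal E_{\rm sgd}(T)=\frac{\sqrt\kappa}{\mu T}\,\omega\Big(\frac T{\sqrt\kappa}\Big).$$
By strong convexity, the minimizer of $\sum_{t<T}f_t$ has root mean square error at most $\mathcal E_{\rm erm}(T)$.

## 3 Contributions

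Our main result is that $\mathcal E_{\rm opt}$ is the optimal noise term on $\mathcal D(\omega)$, for every modulus and every condition number. Section 4 gives the lower bound, which holds for all randomized one-pass methods with unlimited memory. Section 6 gives a matching method that stores $O(\log\kappa)$ vectors. The upper bound extends to convex losses that are strongly convex only on average over a window.

Section 5 shows that the noise term of plain SGD on $\mathcal D(\omega)$ is $\mathcal E_{\rm sgd}(T)=\mathcal E_{\rm erm}(T/\sqrt\kappa)$. In the worst case, SGD therefore behaves as if it had seen only $T/\sqrt\kappa$ samples.

We also settle the Markov class behind (2). We find its minimax complexity up to constants, and the complexity of constant-stepsize MC-SGD up to logarithms. The two differ by a power of $\kappa$.

## 4 Oracle complexity lower bounds under dependent sampling

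**Theorem 1.** For every $T\ge1$ and every modulus $\omega$,
$$\mathcal R_T(\mathcal D(\omega))\ge c\Big(R^2e^{-8T/\kappa}+\min\{R^2,\ \mathcal E_{\rm opt}(T)^2\}\Big).$$
For every integer $\tau\ge1$ and every $\sigma_\star>0$,
$$\mathcal R_T(\mathcal M(\tau,\sigma_\star))\ge c\Big(R^2e^{-8T/\kappa}+\min\Big\{R^2,\ \frac{\sigma_\star^2}{\mu^2},\ \frac{\tau\sigma_\star^2}{\mu^2T}\Big\}\Big).$$

The proof is in Appendix B. The exponential term already holds for i.i.d. quadratics with a common minimizer, so the optimization term of (2) cannot be accelerated.

The main part is the bound by $\mathcal E_{\rm opt}$. The hard instance reveals the directions that make up $x^\star$ one at a time. At each of about $\log_2\kappa$ time scales, it adds a noise component with bounded partial sums that stays correlated with the unrevealed part of $x^\star$. These correlations add up across scales. For $\omega(k)=\sigma\sqrt k$, the resulting squared logarithm is analogous to the one in the Rademacher–Menshov theorem (see Kashin and Saakyan, 1989).

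## 5 Analysis of plain SGD

### 5.1 Tight rates under a general modulus

All our upper bounds use the same **epoch schedule**. Let $2^J$ be the least power of two that is at least $1200\kappa$, and put $n_0=2^J$.

- If $T<4n_0$, return $x_0$.
- Otherwise run $\lfloor T/(2n_0)\rfloor$ epochs of length $n_0$. Then run epochs of lengths $2n_0,4n_0,\dots$, as long as the length is at most $T/4$.

An epoch of length $n$ uses the stepsize $\gamma=400/(\mu n)\le 1/(3L)$ and starts at the output of the previous epoch. At most $T$ samples are used.

**Theorem 2 (SGD).**

1. On $\mathcal D(\omega)$, recursion (1) with a constant stepsize $\gamma\le1/L$ satisfies
$$\mathbb E\|x_T-x^\star\|^2\le4e^{-\gamma\mu T/8}R^2+C\kappa\gamma^2\,\omega\Big(\frac1{\gamma\sqrt{L\mu}}\Big)^2 .$$
With the stepsizes of the epoch schedule, its last iterate has mean squared error at most $CR^2e^{-cT/\kappa}+C\mathcal E_{\rm sgd}(T)^2$.

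2. Let $T\ge\sqrt\kappa$, and fix any deterministic stepsizes $\gamma_t\in[0,1/L]$. There is an instance of $\mathcal D(\omega)$, made of quadratics on $\mathbb R^2$, on which every point of the convex hull of $x_0,\dots,x_T$ is at distance at least $c\min\{R,\mathcal E_{\rm sgd}(T)\}$ from $x^\star$.

The obstruction is geometric. An ill-conditioned Hessian can rotate $x_t-x^\star$ at an angular speed of order $\gamma_t\sqrt{L\mu}$ while shrinking it at a rate of order $\gamma_t\mu$. The Hessians can thus keep the error aligned with a noise that changes sign every $T/\sqrt\kappa$ steps, and that noise never averages out.

### 5.2 Tight rates for mixing Markov chains

**Theorem 3 (MC-SGD).** Let $\gamma\le1/L$ be constant. On $\mathcal M(\tau,\sigma_\star)$,
$$\mathbb E\|x_T-x^\star\|^2\le4e^{-\gamma\mu T/8}R^2+C\frac{\sigma_\star^2}{\mu^2}\min\{1,\ \gamma\mu\tau(1+\gamma L\tau)\}.$$
Conversely, for every such $\gamma$ and every fixed weighted average $\hat x$ of $x_0,\dots,x_T$, some instance of $\mathcal M(\tau,\sigma_\star)$ has
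$$\mathbb E\|\hat x-x^\star\|^2\ge c\min\Big\{R^2,\ \frac{\sigma_\star^2}{\mu^2},\ \frac{\sigma_\star^2}{\mu^2}\Big(\frac\tau T+\frac{\kappa\tau^2}{T^2}\Big)\Big\}.$$

Theorems 2 and 3 are proved in Appendix C.

## 6 Analysis of anchored SGD

To prevent cheap rotations, we pull the iterate slightly towards an earlier one. Averaging two points of equal norm reduces the squared norm by a multiple of their squared distance. Any motion over the corresponding time scale then produces progress.

### 6.1 Nested anchors

Write the epoch length as $n=b2^J$. Split the epoch dyadically into blocks, where a block of level $j$ has length $k_j=b2^j$. Choose positive weights with $\sum_{j=0}^J\theta_j\le1/2$.

> **Algorithm 1: the map $\Phi_I(x)$ for a block $I$ of level $j$.**
>
> 1. If $j=0$, run (1) over $I$ from $x$, and call the result $x^\circ$.
> 2. If $j>0$, let $I_1,I_2$ be the halves of $I$, and set $x^\circ=\Phi_{I_2}(\Phi_{I_1}(x))$.
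> 3. Return $(1-\theta_j)x^\circ+\theta_jx$.

An epoch runs $\Phi$ on its whole interval and outputs the average of its query points. It stores $O(\log\kappa)$ vectors. Each sample costs one gradient and $O(d)$ amortized operations.

With $s_j=\omega(k_j)/\sqrt{k_j}$, we consider two choices of weights:
$$\text{tuned: }\ \theta_j=\frac{s_j}{2\sum_{i=0}^Js_i},\qquad\qquad\text{uniform: }\ \theta_j=\frac1{2(J+1)}.$$

The analysis allows a weaker curvature condition. Let $B_t(x)=f_t(x)-f_t(x^\star)-\langle g_t,x-x^\star\rangle$.

**Assumption 3 (Curvature over windows).** Every $f_t$ is convex and $L$-smooth. For some integer $q\ge1$ and all $s$ and $x$,
$$\mathbb E\Big[\sum_{t=s}^{s+q-1}B_t(x)\ \Big|\ f_0,\dots,f_{s-1}\Big]\ge\frac{q\mu}2\|x-x^\star\|^2 .$$

Assumption 1 implies Assumption 3 for every $q$. Assumption 3 also covers unregularized least squares with bounded, persistently exciting covariates. For $q>1$ we take $n_0=q2^J$, and each epoch averages only its query points numbered $0,q,2q,\dots$

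**Theorem 4 (Nested anchors).** Under Assumptions 2 and 3, Algorithm 1 with the epoch schedule and tuned weights satisfies
$$\mathbb E\|\hat x-x^\star\|^2\le CR^2e^{-cT/(q\kappa)}+C\,\mathcal E_{\rm opt}(T)^2 .$$
With uniform weights, the same bound holds with the last term multiplied by $\log\kappa$.

The uniform weights use no information about the noise. For $\omega(k)=\sigma\sqrt k$ they equal the tuned weights, so nothing is lost.

Take $q=1$, and return $x_0$ when $R\le\mathcal E_{\rm opt}(T)$. Together with Theorem 1, this gives the main result.

**Corollary 1.** For every modulus $\omega$, every $\kappa\ge2$ and every $T\ge1$, up to universal constant factors,
$$\mathcal R_T(\mathcal D(\omega))\asymp R^2e^{-\Theta(T/\kappa)}+\min\{R^2,\ \mathcal E_{\rm opt}(T)^2\}.$$

### 6.2 One anchor for a mixing chain

When the mixing time is known, one time scale suffices. With $\alpha=1/(4\tau)$, run
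$$x_{t+1}=x_t-\gamma\nabla f_t(x_t)-\alpha(x_t-z_t),\qquad z_{t+1}=z_t+\alpha(x_t-z_t).\tag{3}$$
Each epoch starts with $z=x$ and outputs the average of its query points.

**Theorem 5 (One anchor).** On $\mathcal M(\tau,\sigma_\star)$ and for $T\ge\tau$, recursion (3) with the epoch schedule satisfies
$$\mathbb E\|\hat x-x^\star\|^2\le CR^2e^{-cT/\kappa}+C\frac{\tau\sigma_\star^2}{\mu^2T}.$$

By Theorem 1, the optimal number of samples for a mean squared error $\varepsilon\le c\min\{R^2,\sigma_\star^2/\mu^2\}$ on this class is therefore
$$\Theta\Big(\kappa\log\frac{R^2}\varepsilon+\frac{\tau\sigma_\star^2}{\mu^2\varepsilon}\Big).$$
Theorems 4 and 5 are proved in Appendix D.

## 7 Discussion of our results

### 7.1 The price of a single pass

Table 1 evaluates the rates for power moduli. When $H>1/2$, a one-pass method matches the ERM bound. When $H<1/2$, every one-pass method loses a power of $\kappa$. The usual case $H=1/2$ is the boundary between these regimes.

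**Table 1.** Squared noise term divided by $\mathcal E_{\rm erm}^2$, for $\omega(k)=\sigma k^H$. Constants may depend on $H$.

| | $0<H<1/2$ | $H=1/2$ | $1/2<H<1$ |
|---|---|---|---|
| Argument of Even (2023), up to logarithms | $\kappa$ | $\kappa$ | $\kappa$ |
| Plain SGD (tight) | $\kappa^{1-H}$ | $\sqrt\kappa$ | $\kappa^{1-H}$ |
| Best one-pass method (tight) | $\kappa^{1-2H}$ | $\log^2\kappa$ | $1$ |

### 7.2 Using every sample of the chain

Table 2 compares methods on the Markov class. Take $\tau=\kappa$ and let $\sigma_\star^2/(\mu^2\varepsilon)$ be a large constant. Both earlier bounds are then of order $\kappa^2$. Constant-stepsize MC-SGD needs $\kappa^{3/2}$ samples, while (3) needs $\kappa$.

**Table 2.** Number of samples on $\mathcal M(\tau,\sigma_\star)$, with $V=\sigma_\star^2/(\mu^2\varepsilon)\ge C$. Logarithms are omitted.

| Method | Samples |
|---|---|
| Bound (2) | $\kappa+\kappa\tau V$ |
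| SGD on one sample per mixing time | $\kappa\tau+\tau V$ |
| Constant-stepsize MC-SGD (tight) | $\kappa+\tau V+\tau\sqrt{\kappa V}$ |
| One anchor (optimal) | $\kappa+\tau V$ |

### 7.3 Scope

All results concern the distance to $x^\star$. The first bound of Theorem 1 and its exponential terms use high dimension. The hard sequences for $\mathcal E_{\rm opt}$ and $\mathcal E_{\rm sgd}$ are deterministic cycles of length $2T$, so these bounds do not apply to subclasses with more structure, such as many passes over a short finite sum.

The lower bound of Theorem 3 uses a non-reversible chain and a constant stepsize. We do not know whether varying stepsizes can close that gap on $\mathcal M(\tau,\sigma_\star)$. We also leave open whether the factor $\log\kappa$ for an unknown modulus is necessary.

**Conclusion.** When only the partial sums of gradients at the optimum are controlled and they grow diffusively, the factor $\kappa$ in (2) becomes $\sqrt\kappa$ under a tight analysis of SGD, and $\log^2\kappa$ for the best one-pass method. It becomes a constant for a chain with known mixing time.

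## Appendix A. Preliminary results

Except in Appendix B, we translate so that $x^\star=0$. At a query point $x_t$, put
$$a_t=\nabla f_t(x_t)-g_t,\qquad D_t=\langle a_t,x_t\rangle .$$
Convexity and smoothness give $\|a_t\|^2\le LD_t$. Assumption 1 gives $D_t\ge\mu\|x_t\|^2$.

By concavity, $\omega(k)/k$ is nonincreasing. Consecutive terms of the sum defining $\mathcal E_{\rm opt}$ therefore have ratio in $[2^{-1/2},2^{1/2}]$. Changing the upper limit of that sum by a bounded amount changes its value by a bounded factor.

Our first lemma is the classical Poisson equation (Benveniste et al., 1990).

**Lemma 1.** For an instance of $\mathcal M(\tau,\sigma_\star)$, let $g(v)=\nabla f_v(x^\star)$. There is a function $h$ with $h-Ph=g$ and $\sup_v\|h(v)\|\le2\tau\sigma_\star$. Moreover, $\mathbb E\|g_I\|^2\le4\tau\sigma_\star^2|I|$.

*Proof.* The function $g$ is centered under $\pi$. On centered functions, $P$ does not increase the supremum norm and $P^\tau$ halves it. Thus $\|P^ig\|_\infty\le2^{-\lfloor i/\tau\rfloor}\sigma_\star$, and $h=\sum_{i\ge0}P^ig$ has the stated properties. Expanding the square and conditioning gives $\mathbb E\|g_I\|^2\le2|I|\sigma_\star\sum_{i\ge0}\|P^ig\|_\infty$. ∎

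The next lemma is a form of the shifted-iterate argument of Mishchenko et al. (2020) and Even (2023).

**Lemma 2.** Let $f_t$ be convex and $L$-smooth, and let $\gamma\le1/L$. For any vector $S$, the point $y=x_t-\gamma S$ satisfies
$$\|y-\gamma a_t\|^2\le\|y\|^2-\tfrac\gamma2D_t+2\gamma^3L\|S\|^2.\tag{4}$$
Under Assumption 1,
$$\|y-\gamma a_t\|^2\le(1-\tfrac{\gamma\mu}4)\|y\|^2+\tfrac52\gamma^3L\|S\|^2.\tag{5}$$

*Proof.* The left side equals $\|y\|^2-2\gamma D_t+2\gamma^2\langle a_t,S\rangle+\gamma^2\|a_t\|^2$. For (4), use $\gamma^2\|a_t\|^2\le\gamma D_t$ and
$$2\gamma^2\langle a_t,S\rangle\le\tfrac\gamma{2L}\|a_t\|^2+2\gamma^3L\|S\|^2.$$
For (5), use $D_t\ge\mu\|x_t\|^2\ge\frac\mu2\|y\|^2-\mu\gamma^2\|S\|^2$. ∎

**Lemma 3.** Suppose that each epoch of length $n$ maps its input $x$ to an output $x'$ with
$$\mathbb E\|x'\|^2\le\tfrac18\mathbb E\|x\|^2+\delta(n)^2,$$
where $n\delta(n)$ is nondecreasing. Then the epoch schedule has mean squared error at most $CR^2e^{-cT/n_0}+C\delta(T)^2$.

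*Proof.* The case $T<4n_0$ is immediate. Otherwise, number the epochs backwards from $i=0$. Epoch $i$ has length between $2^{-i-3}T$ and $T$, so its value of $\delta$ is at most $2^{i+3}\delta(T)$. The error is at most $8^{-\lfloor T/(2n_0)\rfloor}R^2+\delta(T)^2\sum_{i\ge0}8^{-i}4^{i+3}$. ∎

**Lemma 4 (Building instances).**

1. A deterministic sequence $f_0,\dots,f_{T-1}$ that satisfies Assumptions 1 and 2 on $[0,T)$ extends to a $2T$-periodic instance of $\mathcal D(\omega)$, whose average loss is minimized at $x^\star$.
2. The choice $f_t(x)=\frac\mu2\|x-x_0\|^2$ for $t<T$ is admissible for every $x^\star$ with $\|x^\star-x_0\|\le\min\{R,\mathcal E_{\rm erm}(T)\}$.
3. Suppose $\langle w,x\rangle>0$ and $\|w\|^2\le(L-\mu)\langle w,x\rangle$. For any $g$, there is a quadratic $F$ satisfying Assumption 1 with $\nabla F(0)=g$ and $\nabla F(x)=g+\mu x+w$.

*Proof.* For part 1, set $f_t(x)=f_{2T-1-t}(2x^\star-x)$ for $T\le t<2T$, and repeat periodically. The sums $G_t=g_{[0,t)}$ satisfy $G_t=G_{\operatorname{dist}(t,2T\mathbb Z)}$. This distance is 1-Lipschitz in $t$ and $\omega$ is nondecreasing, so Assumption 2 holds. Also $G_{2T}=0$.

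For part 2, $\|g_I\|\le|I|\,\omega(T)/T\le\omega(|I|)$ when $|I|\le T$.

For part 3, take $F(y)=\langle g,y\rangle+\frac\mu2\|y\|^2+\frac{\langle w,y\rangle^2}{2\langle w,x\rangle}$. ∎

## Appendix B. Lower bounds: proof of Theorem 1

Here the initial point is the origin. It suffices to prove each term separately. We may also draw the instance at random, since some realization is at least as hard as the average.

### B.1 The optimization term

We show that both risks are at least $R^2\big(\frac{\kappa-1}{\kappa+1}\big)^{2T}\ge R^2e^{-8T/\kappa}$. Guille-Escuret et al. (2022) prove a related optimality result for gradient descent on a deterministic, nonconvex class.

Draw $x^\star$ uniformly from the sphere of radius $R$. Let $\Pi_t$ be independent, uniformly random orthogonal projections of rank $\lfloor d/(\kappa+1)\rfloor$, and put
$$f_t(x)=\tfrac\mu2\|x-x^\star\|^2+\tfrac{L-\mu}2\|\Pi_t(x-x^\star)\|^2 .$$
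Given $x^\star$, these functions are i.i.d. and $g_t=0$, so the instance belongs to both classes. Condition on the internal randomness of the method. Below, $o(1)$ means convergence in probability as $d\to\infty$, uniformly over methods.

Let $K_t$ be the span of the queries and gradients before time $t$, and let $K_t'=K_t+\mathbb Rx_t$. Let $e_t$ and $e_t'$ be the projections of $x^\star$ on the orthogonal complements of these spaces.

*Invariance.* Given the observations before time $t$, the law of $x^\star$ is invariant under orthogonal maps that fix $K_t$ pointwise. This follows by induction. If $Q$ fixes $K_t'$, the map $(x^\star,\Pi_t)\mapsto(Qx^\star,Q\Pi_tQ^\top)$ preserves the conditional law and the observed value, and applies $Q$ to the observed gradient. Conditioning on the new observation leaves invariance under those $Q$ that also fix this gradient.

In particular, $e_t$ has a conditionally uniform direction in $K_t^\perp$. Hence $\|e_t'\|=(1-o(1))\|e_t\|$.

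*One gradient.* Put $\Delta=x_t-x^\star$ and $p=\|\Pi_t\Delta\|^2/\|\Delta\|^2=\frac1{\kappa+1}+o(1)$. Then
$$\nabla f_t(x_t)=\alpha\Delta+\beta\|\Delta\|\xi,\qquad\alpha=\mu+(L-\mu)p,\qquad\beta=(L-\mu)\sqrt{p(1-p)},$$
where $\xi$ is a uniform unit vector orthogonal to $\Delta$.

The projection of $\xi$ on $K_t'+\mathbb Rx^\star$ has norm $o(1)$, since that space has dimension at most $2T+2$. Consider the projection of the gradient on $(K_t')^\perp$. Its component along $e_t'$ has length at most $(\alpha+o(1))\|\Delta\|$, and its remaining component has length $(\beta+o(1))\|\Delta\|$. Therefore
$$\frac{\|e_{t+1}\|}{\|e_t'\|}\ge\frac\beta{\sqrt{\alpha^2+\beta^2}}-o(1)=\frac{\kappa-1}{\kappa+1}-o(1).$$
Treating the output as one more query gives $\|\hat x-x^\star\|\ge\|e_T'\|$. Letting $d\to\infty$ proves the claim.

### B.2 The noise term for a general modulus

If $T<\kappa$, Appendix B.1 already gives the bound $e^{-8}R^2$. If $\kappa<19$, then $\mathcal E_{\rm opt}\le C\mathcal E_{\rm erm}$, and we apply Lemma 4(2) with two opposite choices of $x^\star$. Assume now that $T\ge\kappa\ge19$.

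**Step 1: decomposing the modulus.** Let $N=2^{J'}$ be the largest power of two with $18N\le\kappa-1$. Put $b=\lceil T/N\rceil$ and $k_j=b2^j$ for $0\le j\le J'$. Note that $T\le bN\le2T$.

Interpolate $\omega$ linearly between $0,k_0,\dots,k_{J'}$, and extend it by a constant. The result is concave and lies below $\omega$. Its drops in slope $\lambda_j\ge0$ satisfy
$$\sum_j\lambda_j\min(k,k_j)\le\omega(k),\quad\text{with equality at }k=k_0,\dots,k_{J'}.\tag{6}$$
Let $A=\sum_j\lambda_j2^{j/2}$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$,
$$\sum_{l=0}^{J'}\frac{\omega(k_l)}{\sqrt{k_l}}=\sum_j\lambda_j\sqrt{k_j}\sum_{l=0}^{J'}2^{-|l-j|/2}\le6\sqrt b\,A.\tag{7}$$

**Step 2: the solution and the noise.** Take $3N$ mutually orthogonal copies of $\mathbb R^m$, indexed by $-N<s\le2N$. In copy $s$, draw an independent uniform unit vector $\epsilon_s$. Set
$$x^\star=\eta\sum_{s=1}^{2N}\epsilon_s,\qquad\eta=\frac A{6\mu N},\qquad\rho=\|x^\star\|=\eta\sqrt{2N}.$$
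By (7),
$$\rho\ge\frac{\sqrt2}{36\,\mu bN}\sum_{l=0}^{J'}2^{l/2}\,\omega(bN/2^l)\ge c\,\mathcal E_{\rm opt}(T).$$
If $\rho>R$, scale $\omega$ down until $\rho=R$. It now suffices to prove a lower bound of $c\rho^2$.

For $0\le i<N$, define unit vectors $\psi_{i,j}$ and their combination $\zeta_i$ by
$$\psi_{i,j}=2^{-(j+1)/2}\Big(\sum_{s=i+1}^{i+2^j}\epsilon_s-\sum_{s=i-2^j+1}^{i}\epsilon_s\Big),\qquad\zeta_i=\sum_j\lambda_j\psi_{i,j}.$$
We will arrange that $g_t=\zeta_{\lfloor t/b\rfloor}$.

To check Assumption 2, note that $\psi_{i,j}=\Theta_{i+1,j}-\Theta_{i,j}$, where
$$\Theta_{i,j}=2^{-(j+1)/2}\sum_s(2^j-|s-i|)_+\,\epsilon_s .$$
These vectors have nonnegative coordinates and squared norm at most $4^j/2$. The sum of $\psi_{\lfloor t/b\rfloor,j}$ over an interval $I$ is $b$ times a difference of two convex combinations of them. Its norm is therefore at most $k_j$, and it is also at most $|I|$. By (6), $\|g_I\|\le\omega(|I|)$.

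**Step 3: the losses.** Let $P_i$ be the projection on $\operatorname{span}\{\epsilon_s:s\le i\}$. Put
$$e_i=(I-P_i)x^\star,\qquad u_i=P_i(\zeta_i-\mu x^\star),\qquad w_i=(I-P_i)\zeta_i-\mu e_i .$$
We have $\langle\zeta_i,e_i\rangle=\eta A/\sqrt2$ and $\mu\|e_i\|^2\le\eta A/3$. Hence
$$\langle w_i,x^\star\rangle=\langle w_i,e_i\rangle\ge\delta:=\eta A/3 .$$
This also gives $\|w_i\|^2\le\|w_i+\mu e_i\|^2\le A^2/2$. With $L'=L-\mu\ge18\mu N$, we obtain $\|w_i\|^2/L'\le\delta/2$.

Define the convex functions
$$\varphi(y)=2A(\|y\|-\rho)_+,\qquad\varphi_i(y)=\max\{\varphi(y),\ \langle w_i,y\rangle-\delta/2\}.$$
Let $M\varphi(x)=\min_y\{\varphi(y)+\frac{L'}2\|x-y\|^2\}$ denote the Moreau envelope. It is convex and $L'$-smooth, with gradient $L'(x-y)$, where $y$ is the minimizer. For $i=\lfloor t/b\rfloor$, set
$$f_t(x)=\tfrac\mu2\|x\|^2+\langle u_i,x\rangle+M\varphi_i(x).$$

These functions satisfy Assumption 1. The point $y=x^\star-w_i/L'$ has $\|y\|\le\rho$ and $\langle w_i,y\rangle\ge\delta/2$, so $w_i\in\partial\varphi_i(y)$. Thus $\nabla M\varphi_i(x^\star)=w_i$, and
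$$g_t=\mu x^\star+u_i+w_i=\zeta_i.$$
By Lemma 4(1), this defines an instance of $\mathcal D(\omega)$.

**Step 4: the vectors $w_i$ are never observed.** We use the random-direction argument of Woodworth and Srebro (2016). Consider a *reference run* of the method, in which every $M\varphi_i$ is replaced by $M\varphi$. Its query $x_t$ depends only on the internal randomness and on $(\epsilon_s)_{s\le i}$, where $i=\lfloor t/b\rfloor$.

Let $y_t$ be the minimizer that defines $M\varphi(x_t)$. Suppose $\varphi_i(y_t)=\varphi(y_t)$. Since $\varphi_i\ge\varphi$, the point $y_t$ is then also the minimizer for $M\varphi_i(x_t)$, and the true and reference answers agree.

This equality always holds if $\|y_t\|\ge2\rho$, because then $\varphi(y_t)\ge A\|y_t\|\ge\langle w_i,y_t\rangle$. If $\|y_t\|<2\rho$, it can fail only when $\langle w_i,y_t\rangle>\delta/2$. The vector $w_i$ is a fixed combination of $(\epsilon_s)_{s>i}$, so
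$$\mathbb E[\langle w_i,y_t\rangle^2\mid y_t]\le\frac{A^2\|y_t\|^2}{2m}.$$
By Chebyshev's inequality and a union bound, the two runs differ with probability at most $8TA^2\rho^2/(m\delta^2)$. Choose $m$ so that this is at most $1/4$.

The reference output is independent of $e_{N-1}=\eta\sum_{s=N}^{2N}\epsilon_s$, whose law is symmetric. With probability at least $1/2$ their inner product is nonpositive. The error is then at least $\|e_{N-1}\|\ge\rho/\sqrt2$. The true run therefore has mean squared error at least $\rho^2/8$.

### B.3 The noise term for Markov chains

This is the standard two-point argument, in dimension one. Let $f_v(x)=\frac\mu2x^2-\frac{\sigma_\star}2vx$ for $v=\pm1$, and put
$$p=\min(1,2/\tau),\qquad\eta=\min\Big\{\frac{2\mu R}{\sigma_\star},\ \frac1{4\sqrt{1+pT}}\Big\}.$$
Let $\pi^\pm$ be the law on $\{-1,1\}$ with mean $\pm\eta$. The chain starts from $\pi^\pm$ and is redrawn from it with probability $p$ at each step. Both instances lie in $\mathcal M(\tau,\sigma_\star)$, with $x^\star=\pm\sigma_\star\eta/(2\mu)$.

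The expected number of draws is at most $1+pT$, and each contributes at most $4\eta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two path laws are within total variation $1/2$. Under one of them, the error is at least $|x^\star|$ with probability at least $1/4$. Since $1/(1+pT)\ge\frac13\min(1,\tau/T)$, this completes the proof of Theorem 1. ∎

## Appendix C. Plain SGD: proofs of Theorems 2 and 3

### C.1 Upper bound for a general modulus

Let $\ell=1/(\gamma\sqrt{L\mu})\ge1$ and $m=\lceil\ell\rceil$. Define
$$\bar g_t=\frac1m\,g_{[t,t+m)},\qquad S_t=\frac1m\sum_{i=0}^{m-1}g_{[t,t+i)},\qquad y_t=x_t-\gamma S_t .$$
Then $S_t-S_{t+1}=g_t-\bar g_t$, so $y_{t+1}=y_t-\gamma a_t-\gamma\bar g_t$. By (5) and Young's inequality with parameter $\gamma\mu/8$,
$$\|y_{t+1}\|^2\le(1-\tfrac{\gamma\mu}8)\|y_t\|^2+3\gamma^3L\|S_t\|^2+\tfrac{9\gamma}\mu\|\bar g_t\|^2 .$$
Both $S_t$ and $m\bar g_t$ have second moment at most $\omega(m)^2\le4\omega(\ell)^2$, and $1/(\mu m)\le\gamma\sqrt\kappa$. Unroll the recursion, and pass between $x$ and $y$ at both ends using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. This gives
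$$\mathbb E\|x_T\|^2\le4e^{-\gamma\mu T/8}\,\mathbb E\|x_0\|^2+C\kappa\gamma^2\omega(\ell)^2 .$$
No independence between $x_0$ and the losses was used. Each epoch thus satisfies the hypothesis of Lemma 3 with $\delta=C\mathcal E_{\rm sgd}$, which proves Theorem 2(1).

### C.2 Lower bound for a general modulus

If $\kappa<1000$, use Lemma 4(2), on which SGD does not move. Otherwise identify $\mathbb R^2$ with $\mathbb C$, and set
$$m=\Big\lceil\frac{70T}{\sqrt\kappa}\Big\rceil,\qquad r=\min\Big\{R,\frac{\omega(m)}{3\mu m}\Big\},\qquad\chi_t=(-1)^{\lfloor t/m\rfloor},\qquad g_t=-3\mu r\chi_t\,\mathrm i .$$
Then $\|g_I\|\le3\mu r\min(|I|,m)\le\omega(|I|)$. Also $r\ge c\min\{R,\mathcal E_{\rm sgd}(T)\}$.

We prescribe a trajectory $x_t=r_te^{\mathrm i\phi_t}$, starting from $r_0=r$ and $\phi_0=\pi/4$.

- If $\phi_t=\chi_t\pi/4$, the point *rests*: $x_{t+1}=x_t$.
- Otherwise it *turns*. The angle moves towards $\chi_t\pi/4$ by $\frac12\gamma_t\sqrt{L\mu}$, stopping if it arrives, and $r_{t+1}=(1-8\mu\gamma_t)r_t$.

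There are at most $T/m\le\sqrt\kappa/70$ sign changes. Between one change and the next, the turning stepsizes sum to at most $\pi/\sqrt{L\mu}+1/L$. The sum of $8\mu\gamma_t$ over all turning steps is thus at most $8(\pi+1)/70<1/2$. Hence $r/2\le r_t\le r$, and every $x_t$ has real part at least $r/(2\sqrt2)$. The same holds on the convex hull.

It remains to realize this trajectory. If $\gamma_t=0$, take $f_t(x)=\frac\mu2\|x\|^2+\langle g_t,x\rangle$. Otherwise put
$$w_t=\frac{x_t-x_{t+1}}{\gamma_t}-g_t-\mu x_t .$$
At rest, $\langle w_t,x_t\rangle=3\mu rr_t/\sqrt2-\mu r_t^2\ge\mu r_t^2$. In a turn, $\|g_t\|\le6\mu r_t$ gives $\langle w_t,x_t\rangle\ge(8-6-1)\mu r_t^2$. In both cases,
$$\|w_t\|\le(15+\tfrac12\sqrt\kappa)\,\mu r_t\le\sqrt{\kappa-1}\,\mu r_t .$$
Lemma 4(3) supplies a quadratic $f_t$ whose SGD step maps $x_t$ to $x_{t+1}$. Lemma 4(1) completes the proof of Theorem 2. ∎

### C.3 Upper bound for Markov chains

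Theorem 2(1) with $\omega(k)=\sigma_\star k$ gives the bound with $C\sigma_\star^2/\mu^2$. For the other bound, take $h$ from Lemma 1 and put
$$y_t=x_t-\gamma h(v_t),\qquad\xi_t=h(v_{t+1})-Ph(v_t),\qquad H_t=\mathbb E\|h(v_t)\|^2\le4\tau^2\sigma_\star^2 .$$
Then $y_{t+1}=y_t-\gamma a_t-\gamma\xi_t$. The vector $\xi_t$ is centered given $v_0,\dots,v_t$, and
$$\mathbb E\|\xi_t\|^2=H_{t+1}-\mathbb E\|h(v_t)-g_t\|^2\le H_{t+1}-H_t+4\tau\sigma_\star^2 .$$
By (5), $U_t=\mathbb E\|y_t\|^2-\gamma^2H_t$ satisfies
$$U_{t+1}\le(1-\tfrac{\gamma\mu}4)U_t+10\gamma^3L\tau^2\sigma_\star^2+4\gamma^2\tau\sigma_\star^2 .$$
Unroll this recursion, and use $U_0\le2R^2+\gamma^2H_0$ and $\mathbb E\|x_T\|^2\le2U_T+4\gamma^2H_T$.

### C.4 Lower bound for Markov chains

Let $C_0$ be a large universal constant. If $\kappa\le C_0$ or $\kappa\tau\le2C_0T$, the claim follows from Appendix B.3. If $\gamma\le1/(2\mu T)$, take $f_v(x)=\frac\mu2x^2$ and $x_0=R$, so that $x_t\ge R/2$ for all $t\le T$.

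In the remaining case, $\kappa>C_0$ and $\tau\ge\gamma L\tau>C_0$. Moreover, $\kappa\tau^2/T^2\ge\tau/T$.

*The chain.* Let $m=\lfloor\tau/5\rfloor$, and use the states $\circ,0,\dots,m-1$. The chain moves deterministically along $0\to1\to\dots\to m-1\to\circ$. From $\circ$ it moves to $0$ with probability $1/m$, and otherwise stays. Its stationary law gives mass $1/2$ to $\circ$ and is uniform on the other states. For every $v$, $P^m(v,\circ)\ge(1-1/m)^m\ge1/4$. Since $(3/4)^5<1/4$, the mixing time is at most $5m\le\tau$.

*The orbit.* In $\mathbb R^3$, put $\phi_v=2\pi v/m$, $u_v=(\cos\phi_v,\sin\phi_v,0)$ and $u_\circ=u_0$. Define
$$\vartheta=\min\Big\{1,\frac{\gamma m\sqrt{L\mu}}{4\pi}\Big\},\qquad r=\min\Big\{\frac R{\sqrt2},\frac{\sigma_\star\vartheta}{20\mu}\Big\},\qquad X_v=r\big((0,0,1)+\vartheta u_v\big).$$
All successors of a state $v$ have the same position, which we call $X_v^+$. With $\lambda=4\mu r/\vartheta$, set
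$$g(v)=-\lambda(3-2\cos\phi_v)u_v\quad(v\ne\circ),\qquad g(\circ)=-\lambda u_0 .$$
This function has stationary mean zero and norm at most $5\lambda\le\sigma_\star$.

*The losses.* Let $w_v=(X_v-X_v^+)/\gamma-g(v)-\mu X_v$. Since $\|X_v^+\|=\|X_v\|\le\sqrt2\,r$,
$$\langle w_v,X_v\rangle\ge\lambda r\vartheta-2\mu r^2=2\mu r^2,\qquad\|w_v\|\le\frac{2\pi\vartheta r}{\gamma m}+\frac{22\mu r}\vartheta\le\sqrt\kappa\,\mu r .$$
The last step uses $\vartheta\ge44/\sqrt\kappa$, which holds when $C_0$ is large. Lemma 4(3) gives quadratics $f_v$ whose SGD step maps $X_v$ to $X_v^+$.

Start from $v_0=\circ$ and $x_0=X_\circ$. Then $x_t=X_{v_t}$ for all $t$, so every weighted average has third coordinate $r$. Finally $\vartheta\ge c\min\{1,\sqrt\kappa\,\tau/T\}$, which proves Theorem 3. ∎

## Appendix D. Anchored SGD: proofs of Theorems 4 and 5

### D.1 Nested anchors

**Lemma 5.** Let the losses be convex and $L$-smooth and satisfy Assumption 2, and let $\gamma Lb\le1$. An epoch of Algorithm 1 with length $n$ and random input $x$ satisfies
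$$\sum_t\mathbb ED_t\le\frac{6\,\mathbb E\|x\|^2}\gamma+4\gamma n\sum_{j=0}^J\frac{s_j^2}{\theta_j}.$$

*Proof.* For a block $I$ of level 0, let $S_t=\sum_{l\in I,\,l\ge t}g_l$ and
$$N_I=\|g_I\|^2+2\gamma L\sum_{t\in I}\|S_t\|^2 .$$
For a block of level $j>0$, let $N_I=N_{I_1}+N_{I_2}+\|g_{I_2}\|^2/\theta_{j-1}$.

Put $p_j=\prod_{i\le j}(1-\theta_i)\in[\frac12,1]$ and $p_{-1}=1$. For a block $I$ with input $x$, define
$$Q_I=-2\gamma\langle g_I,x\rangle-\frac\gamma2\sum_{t\in I}D_t+\gamma^2N_I .$$
We prove by induction on the level that, for every realization of the losses,
$$\|x^\circ\|^2\le\|x\|^2+p_{j-1}Q_I,\tag{8}$$
$$\|\Phi_I(x)\|^2+\theta_j\|\Phi_I(x)-x\|^2\le\|x\|^2+p_jQ_I.\tag{9}$$

*Inequality (8) at level 0.* The points $y_t=x_t-\gamma S_t$ satisfy $y_{t+1}=y_t-\gamma a_t$. They start at $x-\gamma g_I$ and end at $x^\circ$. Summing (4) gives (8).

*From (8) to (9).* We have
$$\|\Phi_I(x)\|^2=(1-\theta_j)\|x^\circ\|^2+\theta_j\|x\|^2-\frac{\theta_j}{1-\theta_j}\|\Phi_I(x)-x\|^2 .$$
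Substituting (8) gives (9).

*From (9) at level $j-1$ to (8) at level $j$.* Let $x'=\Phi_{I_1}(x)$. Adding (9) for the two halves gives
$$\|x^\circ\|^2\le\|x\|^2+p_{j-1}(Q_{I_1}+Q_{I_2})-\theta_{j-1}\|x'-x\|^2 .$$
By the definitions,
$$Q_{I_1}+Q_{I_2}=Q_I-2\gamma\langle g_{I_2},x'-x\rangle-\frac{\gamma^2\|g_{I_2}\|^2}{\theta_{j-1}}\le Q_I+\theta_{j-1}\|x'-x\|^2 .$$
Since $p_{j-1}\le1$, this proves (8).

*The whole epoch.* For the top block, (9) implies $-Q_I\le2\|x\|^2$. Using $2\gamma|\langle g_I,x\rangle|\le\|x\|^2+\gamma^2\|g_I\|^2$, we get
$$\sum_tD_t\le\frac{6\|x\|^2}\gamma+2\gamma\big(N_I+\|g_I\|^2\big).$$
There are $n/b$ blocks of level 0, and $n/(2k_j)$ right halves of each level $j<J$. By Assumption 2 and $\theta_j\le1/2$,
$$\mathbb E\big(N_I+\|g_I\|^2\big)\le3ns_0^2+\sum_{j<J}\frac{ns_j^2}{2\theta_j}+ns_J^2\le2n\sum_{j=0}^J\frac{s_j^2}{\theta_j}.\qquad∎$$

**Proof of Theorem 4.** In every epoch, $q$ divides $b$ and $\gamma Lb\le1/3$. Split the epoch into windows $W=[s,s+q)$. Each window lies inside one block of level 0.

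The function $B_t$ is nonnegative, convex and $L$-smooth, and it vanishes at $0$. Hence $\|a_t\|^2\le2LB_t(x_t)$ and $B_t(x_t)\le D_t$. By smoothness and Young's inequality,
$$B_t(x_s)\le2D_t+L\|x_t-x_s\|^2 .$$
For $t\in W$, we have $x_t-x_s=-\gamma\sum_{s\le l<t}a_l-\gamma g_{[s,t)}$, so
$$\mathbb E\|x_t-x_s\|^2\le2\gamma^2Lq\sum_{l\in W}\mathbb ED_l+2\gamma^2\omega(b)^2 .$$
The point $x_s$ is determined by $f_0,\dots,f_{s-1}$. Assumption 3 and $\gamma Lq\le1$ therefore give
$$\frac{q\mu}2\,\mathbb E\|x_s\|^2\le4\sum_{t\in W}\mathbb ED_t+2\gamma^2Lq\,\omega(b)^2 .$$

Sum over the windows, and apply Jensen's inequality and Lemma 5. The output $\bar x$ of the epoch satisfies
$$\mathbb E\|\bar x\|^2\le\frac8{\mu n}\sum_t\mathbb ED_t+4\gamma^2\kappa\,\omega(b)^2\le\frac18\mathbb E\|x\|^2+\frac{33\gamma}\mu\sum_{j=0}^J\frac{s_j^2}{\theta_j}.$$
With tuned weights, the last sum equals $2(\sum_js_j)^2$. With uniform weights, it is at most $2(J+1)(\sum_js_j)^2$. Finally,
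$$\frac1{\mu\sqrt n}\sum_{j=0}^Js_j=\frac1{\mu n}\sum_{i=0}^J2^{i/2}\,\omega(n/2^i)\le C\,\mathcal E_{\rm opt}(n).$$
Since $\gamma=400/(\mu n)$ and $n_0\le Cq\kappa$, Lemma 3 concludes the proof. ∎

### D.2 One anchor

Let $\Delta_t=x_t-z_t$. Expanding (3) shows that $\|x_t\|^2+\|z_t\|^2$ changes by
$$-2\gamma D_t-2\gamma\langle g_t,x_t\rangle-2\alpha\|\Delta_t\|^2+\|\gamma a_t+\gamma g_t+\alpha\Delta_t\|^2+\alpha^2\|\Delta_t\|^2 .$$
Since $\gamma\le1/(3L)$ and $\alpha\le1/4$, this is at most
$$-\gamma D_t-2\gamma\langle g_t,x_t\rangle-\alpha\|\Delta_t\|^2+3\gamma^2\sigma_\star^2 .$$

With $h$ from Lemma 1, define
$$\Psi_t=\|x_t\|^2+\|z_t\|^2-2\gamma\langle h(v_t),z_t\rangle .$$
Given $v_0,\dots,v_t$, the last term changes on average by $2\gamma\langle g_t,z_t\rangle-2\gamma\alpha\langle Ph(v_t),\Delta_t\rangle$. As $\|g_t+\alpha Ph(v_t)\|\le\frac32\sigma_\star$,
$$\begin{aligned}\mathbb E[\Psi_{t+1}-\Psi_t\mid v_0,\dots,v_t]&\le-\gamma D_t-\alpha\|\Delta_t\|^2-2\gamma\langle g_t+\alpha Ph(v_t),\Delta_t\rangle+3\gamma^2\sigma_\star^2\\&\le-\gamma\mu\|x_t\|^2+12\gamma^2\tau\sigma_\star^2 .\end{aligned}$$

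At the start of an epoch with input $x$, we have $\Psi\le3\|x\|^2+4\gamma^2\tau^2\sigma_\star^2$. At all times, $\Psi\ge-4\gamma^2\tau^2\sigma_\star^2$. Summing over the epoch and using $\gamma\mu n=400$ gives
$$\mathbb E\|\bar x\|^2\le\frac18\mathbb E\|x\|^2+C\frac{\sigma_\star^2}{\mu^2}\Big(\frac\tau n+\frac{\tau^2}{n^2}\Big).$$
Lemma 3 and $T\ge\tau$ give Theorem 5. ∎
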